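# EXACT ASYMPTOTIC TEST ERROR OF BILEVEL OPTIMIZATION FOR TRAINING SPARSE SIGMOID NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the large-sample behavior of the global solutions of a bilevel problem that tunes one group sparse hyperparameter for each weight column of a neural network. The data come from a fixed generic sigmoid network of arbitrary depth, called the teacher. The trained network has the same depth. If it is wider, we impose a vanishing lower bound on the hyperparameters. We show that the rescaled solutions converge in distribution to the solution of a bilevel problem with a strongly convex lower level. When the irrelevant inputs are white noise independent of the relevant ones, this gives a formula for the limiting test error. Each irrelevant input costs at most four degrees of freedom on the validation set, whatever the width, although it is retained with probability at least one half. For random two-layer teachers with $s$ relevant inputs among $n$, in a regime where the dimensions grow after the sample size, bilevel tuning is as accurate to leading order as least squares on the true architecture. The excess error of Grid Search is then larger by a factor of at least $(1-o(1))n/s$. We also identify two regimes in which Grid Search is better.

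**Key words.** Bilevel optimization, group sparse regularization, neural network, test error, Grid Search

**AMS subject classifications.** 90C31, 62F12, 62J07, 68T07

## 1. Introduction

We study the test error of $L$-layer feed-forward networks, $L\ge2$, whose sparse regularization hyperparameters are chosen by bilevel optimization. Let $\sigma(t)=1/(1+e^{-t})$. Collect the weights $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and biases $b^\ell\in\mathbb R^{n_\ell}$ in $u\in\mathbb R^q$, where $n_0=n$ and $n_L=m$, and set
$$z^1=W_1x+b^1,\qquad z^{\ell+1}=W_{\ell+1}\sigma(z^\ell)+b^{\ell+1},\qquad f_u(x)=z^L .$$
Given $N_{tr}$ training pairs and $N_{va}$ validation pairs, with $N=N_{tr}+N_{va}$, define
$$H(u)=\frac1{N_{tr}}\sum_{i\le N_{tr}}\|f_u(X^i)-Y^i\|^2,\qquad F(u)=\frac1{N_{va}}\sum_{i>N_{tr}}\|f_u(X^i)-Y^i\|^2,$$
$$Q(u;\lambda)=\sum_{\ell=1}^L\sum_{j=1}^{n_{\ell-1}}\alpha_j^\ell\|(W_\ell)_{\cdot j}\|,\qquad \lambda=(\alpha^\ell_j).$$
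For a number $a_N\ge0$ and the all-ones vector $e$, consider
$$\min_{\lambda,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge a_Ne,\quad u\in S(\lambda),\tag{1.1}$$
where $S(\lambda)$ is the set of global solutions of
$$\min_u\ H(u)+Q(u;\lambda)\qquad\text{s.t.}\quad u\in\Omega:=[-R,R]^q.\tag{1.2}$$
Grid Search uses one value for all hyperparameters. With an infinitely fine grid it solves
$$\min_{t,u}\ F(u)\qquad\text{s.t.}\quad t\ge a_N,\quad u\in S(te).\tag{1.3}$$

The regularizer $Q$ is a standard tool for removing inputs and neurons [17]. Cui and Chen [6] proposed (1.1) with $a_N=0$, together with a convex majorant approximation. Their experiments give smaller test errors than Grid Search, with a gap that increases with the size of the network. The validation error of (1.1) is obviously no larger than that of (1.3). This does not settle the comparison of test errors, because additional hyperparameters also fit more validation noise.

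Existing theory bounds this overfitting from above. Feng and Simon [8] prove oracle inequalities for fitted models that are Lipschitz in the hyperparameters, a property that solutions of (1.2) need not have. Pseudo-dimension bounds for piecewise polynomial and semialgebraic objectives are given in [14, 16]. Such bounds do not show that one tuning method is better than another. Limit laws for the Lasso with deterministic hyperparameters go back to Knight and Fu [13], whose local rescaling we use. Amari et al. [1] analyze one validated stopping time in a regular model, and their formula corresponds to the case $\Delta=1/2$, $J=\emptyset$ of (1.4) below. The adaptive group Lasso selects the inputs of deep networks [7] and the neurons of networks with one hidden layer [11]. There the hyperparameters follow a prescribed rule, whereas in (1.1) they are optimized and their ratios are unrestricted.

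We assume that the data are generated by a fixed generic teacher network of depth $L$, with noise variance $\nu^2$ (Assumption 2.1). If the hidden widths equal those of the teacher, we allow $a_N=0$, which is the model of [6]. If they are larger, we require $N^{-2/3}\ll a_N\ll N^{-1/2}$. We obtain three results.

(i) The rescaled global solutions of (1.1) converge in distribution to the solution of a bilevel problem with a strongly convex lower level. In the limit, global optimality in (1.2) becomes a system of order constraints on the hyperparameters of each hidden layer.

(ii) Let $J$ be the set of irrelevant inputs, assumed to be white noise independent of the other inputs. The expected excess test error of (1.1) is
$$\nu^2\left(\frac{d_0-\Delta}{N_{tr}}+\frac{\Delta+\kappa|J|}{N_{va}}\right)+o(1/N).\tag{1.4}$$
Here $d_0$ counts the parameters of the teacher without its irrelevant inputs, $\Delta$ is the statistical dimension of an explicit cone, and $0<\kappa\le4$.

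(iii) Consider two-layer teachers with $k$ hidden neurons, $s$ relevant inputs, uniformly distributed inputs, and random weights as in [6]. Let $N\to\infty$ first, and then $k\to\infty$ with $k=o(s)$ and $n=o(sk)$. The excess error of (1.1) is asymptotic to $\nu^2sk/N_{tr}$. Every rule that gives all inputs a common hyperparameter has excess error at least $(1-o(1))\nu^2nk/N_{tr}$. For a fixed teacher, however, (1.3) is better than (1.1) if $|J|$ is very large, or if $J=\emptyset$ and $\lim N_{va}/N_{tr}<1$.

Section 2 relates accurate feasible points of (1.1) to the teacher. Section 3 derives the limit problem, and Section 4 computes its test error. Section 5 makes the comparison with Grid Search, and Section 6 concludes. The Appendix contains the properties of sigmoid networks that we need.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\langle h,h'\rangle_\Gamma=h^\top\Gamma h'$, and $\|\cdot\|_\Gamma$ is the associated norm. Positive constants $c,C$ may change from line to line and do not depend on $N$, the sample or $\lambda$. We write $\mathcal H$ for the $L^2$ Sobolev space of order $n$ on $[-1,1]^n$, with scalar or vector values. It is an algebra and embeds in the continuous functions.

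## 2. Relationship between feasible points and the teacher

Let $\theta\in\mathbb R^d$ parametrize the networks with $n$ inputs, $m$ outputs and hidden widths $1\le k_\ell\le n_\ell$. The teacher is $\theta^*$, with weights $W_\ell^*$, preactivations $z^{\ell*}$ and function $f^*$.

A *flip* of a hidden neuron negates its incoming row and its bias, replaces its outgoing column $v$ by $-v$, and adds $v$ to the next bias. It preserves the function because $\sigma(-t)=1-\sigma(t)$. We call $u$ a *copy* of $\theta$ if it is obtained from $\theta$ by flips, by adding neurons with zero incoming and outgoing weights, and by permutations within hidden layers.

ASSUMPTION 2.1.

*(i) The pairs $(X^i,Y^i)$ are i.i.d. with $Y=f^*(X)+\varepsilon$. The law $P$ of $X$ has a density on $[-1,1]^n$. The noise $\varepsilon$ is independent of $X$, with mean zero and covariance $\nu^2I_m$, $\nu>0$. Moreover, $N_{va}/N_{tr}\to\omega\in(0,\infty)$.*

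*(ii) For each hidden layer $\ell$, the rows of $W_\ell^*$ are nonzero, the rows of $(W_\ell^*,b^{\ell*})$ are distinct up to sign, and the columns of $W_{\ell+1}^*$ have distinct nonzero norms. The entries of $\theta^*$ lie in $(-R,R)$, and no flips produce an entry $\pm R$.*

*(iii) $a_N=o(N^{-1/2})$. If $n_\ell>k_\ell$ for some $\ell$, then also $N^{2/3}a_N\to\infty$.*

The matrix $W_1^*$ may have zero columns, and $J$ denotes their index set. Put $\rho(u)=\|f_u-f^*\|_{L^2(P)}$. The test error of $u$ is $m\nu^2+\rho(u)^2$, and we call $\rho(u)^2$ its excess test error. Let $H^*$ and $F^*$ be the values of $H$ and $F$ at the teacher.

Let $\bar\lambda(u)$ be the largest hyperparameter of a nonzero column of $u$, or zero if there is none. Shrinking a column is always feasible, so
$$\bar\lambda(u)\le\|\nabla H(u)\|\qquad\text{for }u\in S(\lambda).\tag{2.1}$$
Consequently, truncating $\lambda$ at a level above $\max\{a_N,\max_\Omega\|\nabla H\|\}$ preserves the relation $u\in S(\lambda)$. By compactness, (1.1) and (1.3) have global solutions. Selections of solutions are assumed to be measurable.

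Let $P_{tr}$ be the empirical law of the training inputs, and let $E_{tr}g=N_{tr}^{-1}\sum_{i\le N_{tr}}\langle\varepsilon^i,g(X^i)\rangle$. Define $P_{va}$ and $E_{va}$ in the same way. We regard
$$Z_N=\sqrt{N_{tr}}\,(P_{tr}-P,\ E_{tr},\ P_{va}-P,\ E_{va})$$
as a tuple of bounded linear functionals on $\mathcal H$.

LEMMA 2.2. *Let Assumption 2.1 hold, and put $\delta_N=C_0\|Z_N\|/\sqrt{N_{tr}}$ with a sufficiently large constant $C_0$. For all $u\in\Omega$ and $v\in\mathbb R^q$,*
$$|H(u)-H^*-\rho(u)^2|\le\delta_N\rho(u),\qquad|F(u)-F^*-\rho(u)^2|\le\delta_N\rho(u),\tag{2.2}$$
$$|\nabla H(u)^\top v|\le C(\rho(u)+\delta_N)\,\|\partial_vf_u\|_{\mathcal H},\tag{2.3}$$
*where $\partial_v$ is the derivative with respect to $u$ in the direction $v$.*

*Proof.* Let $g=f_u-f^*$. Lemma 7.2(ii) gives $\|g\|_{\mathcal H}\le C\rho(u)$, and $\rho$ is bounded on $\Omega$. The bounds follow from
$$H(u)-H^*=P_{tr}\|g\|^2-2E_{tr}g,\qquad\nabla H(u)^\top v=2P_{tr}\langle g,\partial_vf_u\rangle-2E_{tr}\partial_vf_u,\tag{2.4}$$
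and the analogous identity for $F$. ∎

The next estimate is uniform in the ratios of the hyperparameters, which is what the analysis of (1.1) requires. Let $Q^*(\lambda)$ be the least penalty of a copy of $\theta^*$. It is attained in $\Omega$ by a copy without flips. For a choice of $k_\ell$ neurons in each hidden layer, add up the squares of all weights entering or leaving an unchosen neuron. Let $\operatorname{ex}(u)$ be the minimum of this sum over all choices.

PROPOSITION 2.3. *Under Assumption 2.1, there is $\rho_0>0$ such that, for $\lambda\ge ae\ge0$ and $u\in\Omega$ with $\rho(u)\le\rho_0$,*
$$Q(u;\lambda)-Q^*(\lambda)\ge c\,a\operatorname{ex}(u)-C\bar\lambda(u)\rho(u).\tag{2.5}$$
*Moreover, every $u\in S(\lambda)$ satisfies*
$$\rho(u)\le\delta_N+C\|\lambda\|.\tag{2.6}$$

*Proof.* By compactness, it suffices to prove (2.5) near each $u^\circ\in\Omega$ with $f_{u^\circ}=f^*$. We use the clusters $I_i^\ell$ and the matrices $A_\ell$ defined before Lemma 7.3. Put
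$$c_i^\ell=\|(W_\ell^*)_{\cdot i}\|,\qquad t_i^\ell=\sum_{j\in I_i^{\ell-1}}\|(W_\ell)_{\cdot j}\|,\qquad\bar\alpha_i^\ell=\min_{j\in I_i^{\ell-1}}\alpha_j^\ell .$$
Near $u^\circ$, the part of the vector $(W_\ell A_{\ell-1})_{\cdot i}$ indexed by $I_{i'}^\ell$ has norm at least $|(W_\ell^*)_{i'i}|-C\rho(u)$. For a singleton cluster, this is Lemma 7.3(ii). For a larger cluster, it follows by continuity, since Lemma 7.3(i) shows that the norm at $u^\circ$ is $|I_{i'}^\ell|^{1/2}|(W_\ell^*)_{i'i}|$. Hence
$$t_i^\ell\ge\|(W_\ell A_{\ell-1})_{\cdot i}\|\ge c_i^\ell-C\rho(u).$$
In particular, if $c_i^\ell>0$, then $t_i^\ell>0$ near $u^\circ$, and so $\bar\alpha_i^\ell\le\bar\lambda(u)$.

Placing each teacher neuron at the cheapest position in its cluster gives $Q^*(\lambda)\le\sum\bar\alpha_i^\ell c_i^\ell$. Let $T$ be the sum of the norms of the outgoing columns of neurons that belong to no cluster. Then
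$$Q(u;\lambda)-Q^*(\lambda)\ge a\sum_{\ell,i}(t_i^\ell-c_i^\ell)_++aT-C\bar\lambda(u)\rho(u).$$

Suppose that some $I_{i'}^\ell$ has at least two members. Choose $i$ with $(W_\ell^*)_{i'i}\ne0$. At $u^\circ$ we have $(t_i^\ell)^2\ge(c_i^\ell)^2+(W_\ell^*)_{i'i}^2$. Thus $t_i^\ell-c_i^\ell\ge c$ nearby, and (2.5) follows because $\operatorname{ex}$ is bounded.

Suppose instead that all clusters are singletons. Then $t_i^\ell$ is the norm of one column. Write $(t_i^\ell)^2=t_{in}^2+t_{out}^2$, separating the entries that feed clustered and unclustered neurons. Since $t_{in}\ge c_i^\ell-C\rho(u)$, we get $t_i^\ell-c_i^\ell\ge c\,t_{out}^2-C\rho(u)$. Also, $T$ dominates a constant multiple of the corresponding sum of squared norms. As $a\le\bar\lambda(u)$, (2.5) follows again.

Finally, $Q^*(\lambda)-Q(u;\lambda)\le C\|\lambda\|\rho(u)$ on all of $\Omega$, the case $\rho(u)>\rho_0$ being trivial. For $u\in S(\lambda)$, comparison with the teacher and (2.2) give $\rho(u)^2-\delta_N\rho(u)\le C\|\lambda\|\rho(u)$. This proves (2.6). ∎

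We combine this estimate with a lower bound on nonzero weights, in the spirit of [5].

THEOREM 2.4. *Let Assumption 2.1 hold, and consider samples for which $\{Z_N\}$ is bounded. Let $\lambda_N\ge a_Ne$, $u_N\in S(\lambda_N)$ and $\rho(u_N)=O(N^{-1/2})$. For large $N$, $u_N$ is a copy of some $\theta_N$, where $\theta_N\to\theta^*$. No box constraint is active at the parameters coming from $\theta_N$.*

*Proof.* By (2.1) and (2.3), $\bar\lambda(u_N)=O(N^{-1/2})$. Optimality and (2.2) give $Q(u_N;\lambda_N)-Q^*(\lambda_N)\le C/N$. If the widths equal those of the teacher, then $\operatorname{ex}\equiv0$. Otherwise, (2.5) yields
$$\operatorname{ex}(u_N)\le C/(Na_N)\to0.\tag{2.7}$$

It suffices to treat subsequences on which the neurons chosen in $\operatorname{ex}(u_N)$ are fixed and $u_N\to u^\circ$. Then $f_{u^\circ}=f^*$. The unchosen neurons have zero weights at $u^\circ$, so they belong to no cluster. The clusters are nonempty and disjoint, and hence they are singletons formed by the chosen neurons. By Lemma 7.3(i), $u^\circ$ is a copy of $\theta^*$. The parameters of its chosen part are interior by Assumption 2.1(ii).

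It remains to show that the unchosen neurons of $u_N$ have zero weights. If such a neuron has a zero outgoing column, its incoming row is zero as well. Otherwise, deleting the row would reduce $Q$ without changing $H$.

Suppose that some unchosen neuron has an outgoing column $v\ne0$, and take one in the highest possible layer $\ell$. Let $p$ and $\beta$ be its incoming row and bias. By the preceding paragraph, $v$ feeds only chosen neurons or outputs. Therefore
$$v\mapsto(1-t)v,\qquad b^{\ell+1}\mapsto b^{\ell+1}+t\sigma(\beta)v$$
is feasible for small $t\ge0$. It changes $z^{\ell+1}$ by $-tv[\sigma(p^\top y+\beta)-\sigma(\beta)]$, where $y$ is the input of layer $\ell$. The corresponding derivative of $f_u$ thus has $\mathcal H$-norm at most $C\|v\|\|p\|$. Optimality and (2.3) imply
$$a_N\|v\|\le CN^{-1/2}\|v\|\|p\|.$$
Together with $\|p\|^2\le\operatorname{ex}(u_N)$ and (2.7), this gives $N^2a_N^3\le C$. For large $N$, this contradicts Assumption 2.1(iii). ∎

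## 3. Limit of problem (1.1)

Let $D(x)$ be the Jacobian of $\theta\mapsto f_\theta(x)$ at $\theta^*$. The matrix $\Gamma=\mathbb E[D(X)^\top D(X)]$ is positive definite by Lemma 7.2(iii).

Index all weight columns of $\theta$ by $j$, and let $c_j$ be the norm of column $j$ of $\theta^*$. For $j\notin J$, let $g_j$ be the gradient of that column norm at $\theta^*$. The directional derivative of $Q(\cdot;\mu)$ at $\theta^*$ is
$$Q'(h;\mu)=\sum_{j\notin J}\mu_j\,g_j^\top h+\sum_{j\in J}\mu_j\|h_j\|,$$
where $h_j$ is the block of $h$ in column $j$. Define
$$\Lambda_{col}=\{\mu\ge0:\ \mu_i\le\mu_j\text{ if }i,j\text{ are columns of the same }W_\ell^*,\ \ell\ge2,\text{ and }c_i>c_j\},$$
and $\Lambda_{grid}=\{te:t\ge0\}$. For independent $\xi\sim\mathcal N(0,\nu^2\Gamma^{-1})$ and $\eta\sim\mathcal N(0,\nu^2\Gamma^{-1}/\omega)$, consider
$$\min_{\mu,h}\ \|h-\eta\|_\Gamma^2\qquad\text{s.t.}\quad\mu\in\Lambda,\quad h=h(\mu),\tag{3.1}$$
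where $h(\mu)$ is the unique solution of the strongly convex problem
$$\min_h\ \|h-\xi\|_\Gamma^2+Q'(h;\mu).\tag{3.2}$$

By the central limit theorem in a separable Hilbert space, $Z_N$ converges in distribution. Its second moments also converge, so $\|Z_N\|^2$ is uniformly integrable. By (2.4), the feasible sets and solution sets of (1.1) and (1.3) depend on the sample only through $Z_N$. Skorokhod's representation therefore allows us to assume that $Z_N$ converges almost surely.

We take $\xi$ and $\eta$ to be the limits of $\sqrt{N_{tr}}\,\Gamma^{-1}E_{tr}D$ and $\sqrt{N_{tr}}\,\Gamma^{-1}E_{va}D$, where the functionals act on each column of $D$. They have the laws stated above. If $h_N\to h$ and $\theta_N=\theta^*+h_N/\sqrt{N_{tr}}$, then $\sqrt{N_{tr}}(f_{\theta_N}-f^*)\to Dh$ in $\mathcal H$. Hence (2.4) gives
$$\begin{gathered}\sqrt{N_{tr}}\,\nabla H(\theta_N)\to2\Gamma(h-\xi),\qquad N_{tr}\,\rho(\theta_N)^2\to\|h\|_\Gamma^2,\\N_{tr}(F(\theta_N)-F^*)\to\|h-\eta\|_\Gamma^2-\|\eta\|_\Gamma^2.\end{gathered}\tag{3.3}$$

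In the setting of Theorem 2.4, put $h_N=\sqrt{N_{tr}}(\theta_N-\theta^*)$. Let $\mu_N$ consist of the entries of $\sqrt{N_{tr}}\,\lambda_N$ at the positions occupied by the columns of $\theta_N$.

PROPOSITION 3.1. *Let Assumption 2.1 hold and let $Z_N$ converge.*

*(i) For $(\lambda_N,u_N)$ as in Theorem 2.4, the entries of $\mu_N$ outside $J$ are bounded. Every subsequence has a further subsequence on which $h_N\to h(\mu)$ for some $\mu\in\Lambda_{col}$, and on which each bounded entry of $\mu_N$ tends to the corresponding entry of $\mu$.*

*(ii) For each $\mu\in\Lambda_{col}$, there are feasible points of (1.1) with $h_N\to h(\mu)$. If $\mu\in\Lambda_{grid}$, they can be taken feasible for (1.3).*

*Proof.* (i) Since $\Gamma$ is positive definite, $\theta_N\to\theta^*$ and $\rho(u_N)=O(N^{-1/2})$, the sequence $h_N$ is bounded. By (2.1) and (2.3), so are the entries of $\mu_N$ outside $J$. As the box is inactive,
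$$0\in\sqrt{N_{tr}}\,\nabla H(\theta_N)+\partial Q(\theta_N;\mu_N).$$
Pass to a subsequence on which $h_N\to h$ and every entry of $\mu_N$ converges in $[0,\infty]$. An entry tending to infinity eventually belongs to a zero column. Replacing it by a constant above $\sup_N\sqrt{N_{tr}}\|\nabla H(\theta_N)\|$ preserves the inclusion. Let $\mu$ be the resulting limit.

The subdifferential of the norm is invariant under positive scaling and has a closed graph. Thus (3.3) gives $0\in2\Gamma(h-\xi)+\partial Q'(h;\mu)$, that is, $h=h(\mu)$.

Let $i,j$ be the outgoing columns of two neurons in one hidden layer, with $c_i>c_j$. For large $N$, the same strict inequality holds for the column norms of $\theta_N$. If $(\mu_N)_i>(\mu_N)_j$, exchanging the two neurons would reduce $Q$ and preserve both $H$ and feasibility. Therefore $\mu\in\Lambda_{col}$.

(ii) Assign the hyperparameters $a_N+\mu_j/\sqrt{N_{tr}}$ to the inputs and to the first $k_\ell$ neurons of each hidden layer. Assign $a_N+\max_j\mu_j/\sqrt{N_{tr}}$ to the remaining neurons. Take any $u_N\in S(\lambda_N)$. By (2.6), part (i) applies, and along subsequences $\mu_N\to\mu'\in\Lambda_{col}$ and $h_N\to h(\mu')$.

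The input entries of $\mu'$ and $\mu$ agree. In each hidden layer, $\mu$ lists the $k_\ell$ smallest available values, while $\mu'$ lists some $k_\ell$ available values in the same order. Hence $\mu'\ge\mu$.

On the other hand, optimality and (2.2) give $Q(u_N;\lambda_N)\le Q^*(\lambda_N)+C/N$. Multiplying by $\sqrt{N_{tr}}$ and taking limits yields $\sum_j\mu_j'c_j\le\sum_j\mu_jc_j$. Since $c_j>0$ for hidden neurons, $\mu'=\mu$. ∎

THEOREM 3.2. *Let Assumption 2.1 hold. Let $\hat u_N$ be the network in a global solution of (1.1) and $\Lambda=\Lambda_{col}$, or in a global solution of (1.3) and $\Lambda=\Lambda_{grid}$. Then the following statements hold.*

*(i) Almost surely, (3.1) has a solution, and its component $\hat h$ is unique.*

*(ii) With probability tending to one, $\hat u_N$ is a copy of a network $\hat\theta_N$ with the widths of the teacher. If $\hat\theta_N$ is taken nearest to $\theta^*$, then $\sqrt{N_{tr}}(\hat\theta_N-\theta^*)\to\hat h$ in distribution.*

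*(iii) $N_{tr}\,\mathbb E\rho(\hat u_N)^2\to\mathbb E\|\hat h\|_\Gamma^2$.*

*Proof.* Take $u'\in S(a_Ne)$. From $F(\hat u_N)\le F(u')$ and (2.2), we have $\rho(\hat u_N)^2-\delta_N\rho(\hat u_N)\le\rho(u')^2+\delta_N\rho(u')$. With (2.6), this gives
$$\rho(\hat u_N)\le\rho(u')+\delta_N\le2\delta_N+Ca_N.\tag{3.4}$$
Thus Theorem 2.4 and Proposition 3.1(i) apply to every sequence of solutions. Each accumulation point of $h_N$ lies in $\mathcal R=\{h(\mu):\mu\in\Lambda\}$. For (1.3), this uses that all entries of $\mu_N$ are equal, and hence bounded. Comparing with the feasible points from Proposition 3.1(ii) and using (3.3), we see that each accumulation point is a nearest point of $\mathcal R$ to $\eta$.

The distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable. The closure of $\mathcal R$ depends only on $\xi$, while $\eta$ is independent of $\xi$ and has a density. This proves (i), and shows that $h_N\to\hat h$ almost surely for every choice of solutions. Statement (ii) follows. By (3.4), $N_{tr}\rho(\hat u_N)^2\le C(1+\|Z_N\|^2)$ is uniformly integrable, which gives (iii). ∎

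We denote the limits in (iii) by $\mathcal E_{col}$ for (1.1) and $\mathcal E_{grid}$ for (1.3).

## 4. Test error of problem (1.1)

The following assumption, which is empty if $J=\emptyset$, separates the limit problem into blocks.

ASSUMPTION 4.1. *The vector $(X_j)_{j\in J}$ is independent of the other inputs. Its entries are centered and uncorrelated, and have a common variance $\varsigma^2$.*

Let $s=n-|J|$, $d_0=d-k_1|J|$ and $r_0=s+k_1+\dots+k_{L-1}$. Let $G(x)=\partial f^*/\partial z^1\in\mathbb R^{m\times k_1}$. The block of $D(x)$ for a column $j\in J$ is $x_jG(x)$. Both $G$ and the remaining block of $D$ depend only on the relevant inputs. Hence
$$\Gamma=\operatorname{diag}(\Gamma_0,M,\dots,M),\qquad M=\varsigma^2\,\mathbb E[G(X)^\top G(X)].$$
Write $h=(h_0,(h_j)_{j\in J})$ accordingly, with $h_0\in\mathbb R^{d_0}$. The solution of (3.2) satisfies
$$h_0=\xi_0-\tfrac12\Gamma_0^{-1}\sum_{j\notin J}\mu_jg_j,\qquad2M(\xi_j-h_j)\in\mu_j\,\partial\|h_j\|\quad(j\in J).\tag{4.1}$$

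Define the polyhedral cone
$$\mathcal C=\Big\{-\Gamma_0^{-1}\sum_{j\notin J}\mu_jg_j:\ \mu\in\Lambda_{col}\Big\},$$
and let $\Pi$ be the projection onto it in the norm $\|\cdot\|_{\Gamma_0}$. Its statistical dimension [2] is $\Delta=\mathbb E\|\Pi\zeta\|_{\Gamma_0}^2$, where $\zeta\sim\mathcal N(0,\Gamma_0^{-1})$. The cone has dimension $r_0\ge2$, and a ray has statistical dimension $1/2$. Thus $1/2<\Delta\le r_0$.

The next lemma uses the ordering of ridge estimators, an idea familiar from [12].

LEMMA 4.2. *Fix $\xi$ and $J'\subseteq J$, and give the columns in $J'$ a common hyperparameter. As it varies, let $y(\tau)$ be the curve $(M^{1/2}h_j)_{j\in J'}$, parametrized by $\tau=\|y\|^2$. Let $\zeta$ be a standard Gaussian vector and $\mathsf B$ a standard Brownian motion. For every continuous $\varphi$ and $x\ge0$,*
$$\mathbb P\big(\exists\tau\ge x:\ y(\tau)^\top\zeta>\varphi(\tau)\big)\le\mathbb P\big(\exists\tau\ge x:\ \mathsf B_\tau>\varphi(\tau)\big).$$

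*Proof.* By (4.1), $h_j=0$ for $\mu_j\ge2\|M\xi_j\|$. Below this value,
$$h_j=(M+tI)^{-1}M\xi_j,\qquad\mu_j=2t\|h_j\|,\qquad t\in[0,\infty),\tag{4.2}$$
and $\mu_j$ increases with $t$. In an eigenbasis of $M$, every coordinate of $y$ therefore keeps its sign and decreases in modulus as the hyperparameter grows. Hence $y(\tau)^\top y(\tau')\ge\min\{\tau,\tau'\}$, with equality for $\tau=\tau'$.

Slepian's inequality [18] states that, for centered Gaussian vectors with equal variances, larger covariances make it less likely that some coordinate exceeds its prescribed threshold. Apply it to finite sets of values of $\tau$ and use continuity. ∎

THEOREM 4.3. *Under Assumptions 2.1 and 4.1,*
$$\mathcal E_{col}=\nu^2\left(d_0-\Delta+\frac{\Delta+\kappa|J|}{\omega}\right).\tag{4.3}$$
*Here, for $j\in J$, the number $\kappa=\omega\nu^{-2}\,\mathbb E\|\hat h_j\|_M^2$ depends only on $M$ and $\omega$, and $0<\kappa\le4$. For each $j\in J$, the probability that $\hat u_N$ retains input $j$ has lower limit at least $1/2$.*

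*Proof.* The cone $\Lambda_{col}$ does not couple the input hyperparameters. Thus $\mathcal R$ is the product of $\xi_0+\mathcal C$ and the curves (4.2), including their endpoints $0$. The nearest point can be computed block by block.

Put $U=\eta_0-\xi_0$, so that $\hat h_0=\xi_0+\Pi U$. We have
$$\mathbb E[\xi_0\mid U]=-\frac{U}{1+1/\omega},\qquad\langle U,\Pi U\rangle_{\Gamma_0}=\|\Pi U\|_{\Gamma_0}^2,\qquad\mathbb E\|\Pi U\|_{\Gamma_0}^2=\nu^2(1+1/\omega)\Delta.$$
Expanding the square gives
$$\mathbb E\|\hat h_0\|_{\Gamma_0}^2=\nu^2d_0-2\nu^2\Delta+\nu^2(1+1/\omega)\Delta=\nu^2(d_0-\Delta+\Delta/\omega).\tag{4.4}$$

Now let $j\in J$. Write $M^{1/2}\eta_j=\nu\zeta/\sqrt\omega$ and $\hat\tau=\|\hat h_j\|_M^2$. If $\hat\tau>0$, then almost surely $\hat h_j$ is strictly closer to $\eta_j$ than $0$ is. This means $y(\hat\tau)^\top\zeta>\sqrt\omega\,\hat\tau/(2\nu)$. Apply Lemma 4.2 conditionally on $\xi$, followed by time inversion and the reflection principle. For $x>0$, we obtain
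$$\mathbb P(\hat\tau\ge x)\le\mathbb P\Big(\sup_{\tau\ge x}\frac{\mathsf B_\tau}\tau>\frac{\sqrt\omega}{2\nu}\Big)=\mathbb P\Big(\frac{4\nu^2}\omega\mathsf B_1^2>x\Big).$$
Hence $\kappa\le4$. By homogeneity, $\kappa$ does not depend on $\nu$.

The curve (4.2) leaves $0$ in the direction $M\xi_j$. Therefore $\hat h_j\ne0$ whenever $\langle M\xi_j,\eta_j\rangle_M>0$, an event of probability $1/2$. This gives $\kappa>0$. Together with Theorem 3.2(ii), it also proves the last assertion. ∎

Without regularization, an irrelevant input contributes $k_1\nu^2/N_{tr}$ to the asymptotic excess error. Problem (1.1) brings this contribution to at most $4\nu^2/N_{va}$, although it removes the input at most half of the time.

## 5. Comparison with Grid Search

### 5.1. A regime where bilevel optimization is better

A common input hyperparameter can suppress the irrelevant columns only by shrinking the relevant ones. The cost of this shrinkage is measured by
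$$B=\frac{\big(\sum_{j=1}^n\|(W_1^*)_{\cdot j}\|\big)^2}{\mathbb E\|G(X)W_1^*X\|^2}.$$

THEOREM 5.1. *Let Assumptions 2.1 and 4.1 hold, and let $m_1,\dots,m_{k_1}$ be the eigenvalues of $M$. Let $(\lambda_N,u_N)$ be any feasible points of (1.1) with $\alpha_1^1=\dots=\alpha_n^1$. They may depend on all the data and on the teacher. Then*
$$\liminf_{N\to\infty}N_{tr}\,\mathbb E\rho(u_N)^2\ge\underline{\mathcal E}:=\nu^2\Big(d_0-2r_0+\sum_{j\in J}\sum_{i=1}^{k_1}\frac{Bm_i}{Bm_i+2|J|}\Big).$$
*In particular, $\mathcal E_{grid}\ge\underline{\mathcal E}$.*

*Proof.* We use the almost surely convergent representation of $Z_N$. Consider a subsequence of admissible points along which $N_{tr}\rho(u_N)^2$ has a finite limit. By Proposition 3.1(i), that limit is $\|h(\mu)\|_\Gamma^2$, where all input entries of $\mu$ equal some $t$. Indeed, the teacher has a relevant input, so the common entry of $\mu_N$ is bounded.

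Write $h_0=\xi_0-v$ as in (4.1). Let $\xi_\parallel$ be the $\Gamma_0$-orthogonal projection of $\xi_0$ onto the $r_0$-dimensional span of $\mathcal C$, and let $\xi_\perp=\xi_0-\xi_\parallel$. Since $v$ lies in this span,
$$\|h_0\|_{\Gamma_0}^2\ge\|\xi_\perp\|_{\Gamma_0}^2-\|\xi_\parallel\|_{\Gamma_0}^2+\tfrac12\|v\|_{\Gamma_0}^2.$$

Let $w$ be the parameter direction whose first weight matrix is $W_1^*$ and whose other entries vanish. Then
$$\langle v,w\rangle_{\Gamma_0}=\frac t2\sum_{j=1}^n\|(W_1^*)_{\cdot j}\|,\qquad\|w\|_{\Gamma_0}^2=\mathbb E\|G(X)W_1^*X\|^2.$$
The Cauchy–Schwarz inequality and (4.1) give $\|v\|_{\Gamma_0}^2\ge Bt^2/4\ge B\|M(\xi_j-h_j)\|^2$ for each $j\in J$. Averaging over $j$, we obtain
$$\|h(\mu)\|_\Gamma^2\ge\|\xi_\perp\|_{\Gamma_0}^2-\|\xi_\parallel\|_{\Gamma_0}^2+\sum_{j\in J}\min_y\Big(\frac B{2|J|}\|M(\xi_j-y)\|^2+\|y\|_M^2\Big).$$

The right side depends only on $\xi$. Let $\zeta_{ji}\sim\mathcal N(0,\nu^2)$ be the coordinates of $M^{1/2}\xi_j$ in an eigenbasis of $M$. The $j$th minimum equals $\sum_i\zeta_{ji}^2Bm_i/(Bm_i+2|J|)$, so the right side has expectation $\underline{\mathcal E}$. Fatou's lemma, applied to the infimum of $N_{tr}\rho^2$ over all admissible points, completes the proof. ∎

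We evaluate this bound for the distribution of teacher weights used in [6, Section 5.1], with uniformly distributed inputs. Below, $o_P$ and $O_P$ refer to the random teacher.

THEOREM 5.2. *Let $L=2$, $m=1$ and $R>1$, and let $X$ be uniform on $[-1,1]^n$. The teacher has $k\le n_1$ hidden neurons and $n-s$ zero input columns. All its other parameters are independent and uniform on $(-1,1)$. Let Assumption 2.1(i) and (iii) hold with fixed $\nu$ and $\omega$. If $k\to\infty$, $k=o(s)$ and $n=o(sk)$, then*
$$\mathcal E_{col}=(1+o(1))\,\nu^2sk,\qquad\mathcal E_{grid}\ge\underline{\mathcal E}=(1-o_P(1))\,\nu^2nk.$$

*Proof.* Assumption 4.1 holds, and Assumption 2.1(ii) holds almost surely. We have $d_0=sk+2k+1$ and $r_0=s+k$, so (4.3) gives the first formula. For the second, it suffices to show that $\sum_iBm_i/(Bm_i+2|J|)=(1-o_P(1))k$.

Write $f^*=b+\sum_{i=1}^kv_i\sigma(z_i)$, where $z_i=p_i^\top x+b_i$. By Hoeffding's inequality and a union bound, with probability tending to one,
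$$s/4\le\|p_i\|^2\le s/2,\qquad|p_i^\top p_{i'}|\le s/8\quad(i\ne i').$$
We work on this event. Every section of codimension $r$ of a unit cube has volume at most $2^{r/2}$ [4]. Hence $p_i^\top X$ has density at most $C/\sqrt s$, and $(p_i^\top X,p_{i'}^\top X)$ has density at most $C/s$. All constants in this proof are absolute.

We first bound $B$. Each column of $W_1^*$ has norm at most $\sqrt k$, so the sum of the column norms is at least $\|W_1^*\|_F^2/\sqrt k\ge s\sqrt k/4$. The expectation of the denominator of $B$ over $v$ is
$$\frac13\sum_i\mathbb E\big[\sigma'(z_i)^2(p_i^\top X)^2\big]\le\frac C{\sqrt s}\sum_i\int\sigma'(t+b_i)^2t^2\,dt\le\frac{Ck}{\sqrt s}.$$
Markov's inequality gives $1/B=O_P(s^{-5/2})$.

Next, $M=\frac13\operatorname{diag}(v)K\operatorname{diag}(v)$, where $K_{ii'}=\mathbb E[\sigma'(z_i)\sigma'(z_{i'})]$. The variable $p_i^\top X$ is symmetric and unimodal, with variance at most $s/6$. Chebyshev's inequality and unimodality give $\mathbb P(|p_i^\top X|\le1)\ge5/(6\sqrt s)$. Thus $K_{ii}\ge c/\sqrt s$. For $i\ne i'$, the density bound and $\int\sigma'=1$ give $0\le K_{ii'}\le C/s$.

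The off-diagonal part of $K$ therefore has squared Frobenius norm at most $Ck^2/s^2$. At most $Ck^2/s=o(k)$ of its eigenvalues lie below $-c/(2\sqrt s)$. Hence $y^\top Ky\ge c\|y\|^2/(2\sqrt s)$ on a subspace of codimension $o(k)$.

Fix $\epsilon\in(0,1)$. The number of indices with $|v_i|<\epsilon$ is $(\epsilon+o_P(1))k$. By the Courant–Fischer theorem, at least $(1-\epsilon-o_P(1))k$ eigenvalues of $M$ are at least $c\epsilon^2/(6\sqrt s)$. Uniformly over these eigenvalues,
$$\frac{|J|}{Bm_i}=O_P\Big(\frac n{\epsilon^2s^2}\Big)=o_P(1).$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

To leading order, $\nu^2sk$ is the limiting error of least squares with the true hidden width and the true inputs, and $\nu^2nk$ is that of least squares with all inputs. Thus (1.1) obtains the full benefit of knowing the relevant inputs, while no common input hyperparameter improves on using all inputs at leading order. The ratio $n/s$ may tend to infinity at any rate $o(k)$.

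### 5.2. Regimes where Grid Search is better

THEOREM 5.3. *Let Assumptions 2.1 and 4.1 hold.*

*(i) If $J=\emptyset$, then $\mathcal E_{col}-\mathcal E_{grid}=\nu^2(\Delta-\frac12)(\frac1\omega-1)$. Thus (1.1) is strictly worse than (1.3) for $\omega<1$ and strictly better for $\omega>1$.*

*(ii) Fix the relevant part of the teacher, the law of its inputs, $\varsigma$, $\nu$ and $\omega$. As $|J|\to\infty$, we have $\mathcal E_{col}\sim\nu^2\kappa|J|/\omega$, whereas $\mathcal E_{grid}=O(\log|J|)$.*

*Proof.* (i) For $\Lambda_{grid}$, the cone $\mathcal C$ is replaced by a ray. Hence (4.4) holds with $1/2$ in place of $\Delta$.

(ii) The first assertion follows from (4.3). For the second, let $t^\circ=2\max_{j\in J}\|M\xi_j\|$ and $h^\circ=h(t^\circ e)$. Then $h_j^\circ=0$ for all $j\in J$, and $\mathbb E(t^\circ)^2=O(\log|J|)$. By (4.1), $\mathbb E\|h_0^\circ-\eta_0\|_{\Gamma_0}^2=O(\log|J|)$.

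Use the curve of Lemma 4.2 with $J'=J$. Write $(M^{1/2}\eta_j)_{j\in J}=\nu\zeta/\sqrt\omega$ and $\hat\tau=\sum_{j\in J}\|\hat h_j\|_M^2$. The inequality $\|\hat h-\eta\|_\Gamma\le\|h^\circ-\eta\|_\Gamma$ implies
$$\|\hat h_0-\eta_0\|_{\Gamma_0}^2+\frac{\hat\tau}2\le\|h_0^\circ-\eta_0\|_{\Gamma_0}^2+\sup_\tau\Big(\frac{2\nu}{\sqrt\omega}\,y(\tau)^\top\zeta-\frac\tau2\Big).$$
By Lemma 4.2, the supremum is stochastically dominated by the maximum of a Brownian motion with negative drift. That maximum has an exponential law which does not depend on $|J|$. Taking expectations proves the claim. ∎

## 6. Conclusion

For a generic sigmoid teacher, and with a vanishing lower bound on the hyperparameters when the trained network is wider, the nonconvex problem (1.1) has the large-sample limit (3.1). Under Assumption 4.1, tuning moves $\Delta$ degrees of freedom from the training set to the validation set. It also replaces the $k_1$ degrees of freedom of each irrelevant input by at most four on the validation set. The first effect is harmful when the validation set is the smaller one. The second can improve on Grid Search by an unbounded factor.

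These results concern global solutions of (1.1), with the sample size tending to infinity before the dimensions. They do not cover networks with more parameters than samples, or the iterates of the convex majorant method in [6].

## 7. APPENDIX

Identifiability of deep tanh networks is proved in [19], and nonsingularity of the Fisher matrix in [9] for one hidden layer and in [10] for any depth. We need a quantitative version near redundant representations of the teacher, and derive it from an independence lemma. The use of analytic geometry for such singular models follows the tradition of [20]. Assumption 2.1 is in force.

Let $\mathcal A_1$ be the space of affine functions on $\mathbb R^n$, and let $\mathcal A_{\ell+1}$ be the span of $1$ and all $\sigma(z)$ with $z\in\mathcal A_\ell$. Inside the fraction field of the real analytic functions on $\mathbb R^n$, define $\mathbb K_0=\mathbb R(x)$ and $\mathbb K_\ell=\mathbb K_{\ell-1}(e^z:z\in\mathcal A_\ell)$. Then $\mathcal A_\ell\subset\mathbb K_{\ell-1}$.

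We use the following case of Ax's theorem [3, Theorem 3]. If a finite set $E$ of analytic functions is linearly independent over $\mathbb Q$ modulo constants, and its Jacobian has rank $n$, then $\mathbb R(E,e^E)$ has transcendence degree at least $|E|+n$ over $\mathbb R$.

LEMMA 7.1. *Let $z_1,\dots,z_r\in\mathcal A_\ell$ be nonconstant and distinct up to sign. Then $1$ and the functions $\sigma^{(p)}(z_j)$, $p\ge0$, $1\le j\le r$, are linearly independent over $\mathbb K_{\ell-1}$.*

*Proof.* We use induction on $\ell$. Let $E_\ell\subset\mathcal A_\ell$ be a basis, modulo constants, of the additive group generated by the $z_j$. We claim that $e^{E_\ell}$ is algebraically independent over $\mathbb K_{\ell-1}$. For $\ell=1$, this is the classical independence over polynomials of exponentials of distinct linear forms.

Let $\ell\ge2$, and suppose that there is a polynomial relation. It involves only finitely many functions. Descending through the levels and taking group bases, we find finite sets $E_i\subset\mathcal A_i$, $i<\ell$, with the following properties:

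- Each $E_i$ is independent over $\mathbb Q$ modulo constants, and $E_1$ has Jacobian of rank $n$.
- $E_i\subset\mathbb R(x,e^{E_1},\dots,e^{E_{i-1}})$ for every $i\le\ell$.
- The coefficients of the relation lie in $\mathbb R(x,e^{E_1},\dots,e^{E_{\ell-1}})$.

The induction hypothesis gives $\mathcal A_i\cap\mathbb K_{i-2}=\mathbb R$ for $2\le i\le\ell$. By looking at the highest level in a linear relation, we see that $E=\bigcup_iE_i$ is independent over $\mathbb Q$ modulo constants. Since $\mathbb R(E,e^E)\subset\mathbb R(x,e^E)$, Ax's theorem shows that the $n+|E|$ functions $x,e^E$ are algebraically independent. This contradicts the relation and proves the claim.

Each $\sigma^{(p)}(z_j)$ is a rational function of $e^{E_\ell}$ with real coefficients. By the claim, a linear relation over $\mathbb K_{\ell-1}$ is an identity between these rational functions. Clearing denominators and comparing coefficients shows that they are then dependent over $\mathbb R$.

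Replace the elements of $E_\ell$ by rationally independent real multiples of one variable $t$. We obtain a nontrivial real relation among $1$ and the functions $\sigma^{(p)}(\beta_jt+\gamma_j)$. Here $\beta_j\ne0$, and the pairs $(\beta_j,\gamma_j)$ are distinct up to sign. Among the indices that occur, take $j$ with $|\beta_j|$ maximal. The poles of $\sigma$ are the odd multiples of $\pi\mathrm i$. At $t=(\pi\mathrm i-\gamma_j)/\beta_j$, the terms with index $j$ therefore have poles of distinct orders $p+1$, while all other terms are regular. This is a contradiction. ∎

By Lemma 7.1, Assumption 2.1(ii) and induction over layers, the preactivations in each hidden layer of the teacher are nonconstant and distinct up to sign.

LEMMA 7.2.

*(i) Let $\phi$ be an analytic map, defined near $u^\circ$, with values in a Hilbert space. If $\|\phi(u(t))\|=O(\rho(u(t)))$ as $t\downarrow0$ along every analytic curve with $u(0)=u^\circ$, then $\|\phi(u)\|\le C\rho(u)$ near $u^\circ$.*

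*(ii) $\|f_u-f^*\|_{\mathcal H}\le C\rho(u)$ on $\Omega$.*

*(iii) $\Gamma$ is positive definite.*

*Proof.* The input cube is compact, so $u\mapsto f_u$ is analytic with values in $\mathcal H$, and $\rho^2$ is analytic. Since $P$ has a density, a nonzero analytic function of $x$ has positive $L^2(P)$ norm.

(i) If the conclusion fails, then $(u^\circ,0)$ lies in the closure of the semianalytic set $\{(u,r):r>0,\ \rho(u)^2<r\|\phi(u)\|^2\}$. By the curve selection lemma [15], some analytic curve $(u(t),r(t))$ starts at this point and lies in the set for small $t>0$. This contradicts the hypothesis.

(ii) Along an analytic curve, both norms of $f_{u(t)}-f^*$ have the order of its first nonzero Taylor term. Apply (i) and compactness.

(iii) If $h^\top\Gamma h=0$, then $Dh\equiv0$. Denote derivatives at $\theta^*$ in the direction $h$ by dots. Then $\dot z^L=0$, and
$$\dot z^{\ell+1}=\dot b^{\ell+1}+\dot W_{\ell+1}\sigma(z^{\ell*})+\sum_i(W_{\ell+1}^*)_{\cdot i}\,\sigma'(z_i^{\ell*})\,\dot z_i^\ell,\qquad\dot z_i^\ell\in\mathbb K_{\ell-1}.$$
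If $\dot z^{\ell+1}=0$, Lemma 7.1 gives $\dot b^{\ell+1}=0$, $\dot W_{\ell+1}=0$ and $\dot z^\ell=0$. Descending to $\dot z^1=0$ yields $h=0$. ∎

Fix $u^\circ$ with $f_{u^\circ}=f^*$. For teacher neuron $i$ in hidden layer $\ell$, its *cluster* $I_i^\ell$ is the set of $j$ such that $z_j^\ell(u^\circ)=\chi_jz_i^{\ell*}$ for a sign $\chi_j$. For inputs and outputs, set $I_i^0=\{i\}$ and $I_i^L=\{i\}$, with signs $+1$. Let $(A_\ell)_{ji}=\chi_j$ for $j\in I_i^\ell$, and $(A_\ell)_{ji}=0$ otherwise.

LEMMA 7.3. *Let $1\le\ell\le L$.*

*(i) Every cluster is nonempty, and $\chi_j(W_\ell^\circ A_{\ell-1})_{j\cdot}=(W_\ell^*)_{i\cdot}$ for $j\in I_i^\ell$.*

*(ii) If $I_i^\ell=\{j\}$, then $\|\chi_j(W_\ell A_{\ell-1})_{j\cdot}-(W_\ell^*)_{i\cdot}\|\le C\rho(u)$ for $u$ near $u^\circ$.*

*Proof.* (i) The identity is immediate for $\ell=1$. For $\ell\ge2$, use Lemma 7.1 to compare the coefficients of the functions $\sigma(z_{i'}^{(\ell-1)*})$ in $\chi_jz_j^\ell(u^\circ)=z_i^{\ell*}$. If all clusters of layer $\ell\ge2$ are nonempty, the identity shows that $A_{\ell-1}$ has no zero column, because $W_\ell^*$ has none. Nonemptiness follows by descending from $\ell=L$.

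(ii) Let $u(t)$ be an analytic curve with $u(0)=u^\circ$ and $\rho(u(t))=O(t^r)$, where $r\ge1$ is an integer. By Lemma 7.2(i), it suffices to show that the left side in (ii) is $O(t^r)$. Write $\equiv$ for equality of the Taylor coefficients in $t$ of order less than $r$.

By descending induction, we construct analytic matrices $T_\ell(t)$, whose $i$th row is supported on $I_i^\ell$, such that
$$T_\ell A_\ell=I,\qquad T_\ell z^\ell\equiv z^{\ell*}.\tag{7.1}$$
For $\ell=L$, take $T_L=I$. Given $T_{\ell+1}$, put $V=T_{\ell+1}W_{\ell+1}$, so that
$$T_{\ell+1}b^{\ell+1}+V\sigma(z^\ell)\equiv b^{(\ell+1)*}+W_{\ell+1}^*\sigma(z^{\ell*}).$$

Let $d_j(t)=z_j^\ell(u(t))-z_j^\ell(u^\circ)$. Its Taylor coefficients lie in $\mathbb K_{\ell-1}$. Expand each $\sigma(z_j^\ell)$ in powers of $d_j$. Neurons with a constant preactivation at $u^\circ$ contribute only coefficients in $\mathbb K_{\ell-1}$. Group the other neurons by their preactivations at $u^\circ$, up to sign. For $j\in I_i^\ell$, we have $\sigma(z_j^\ell)=\chi_j\sigma(z_i^{\ell*}+\chi_jd_j)$ up to a constant. By Lemma 7.1, we may compare the coefficients of $\sigma(z_i^{\ell*})$ and of $\sigma'(z_i^{\ell*})$. This gives
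$$T_{\ell+1}W_{\ell+1}A_\ell\equiv W_{\ell+1}^*,\qquad\sum_{j\in I_i^\ell}V_{\cdot j}\,d_j\equiv0.\tag{7.2}$$

With $v_i=(W_{\ell+1}^*)_{\cdot i}$, define
$$(T_\ell)_{ij}=\frac{v_i^\top V_{\cdot j}}{v_i^\top(VA_\ell)_{\cdot i}},\qquad j\in I_i^\ell.$$
The denominator equals $\|v_i\|^2>0$ at $t=0$. Thus $T_\ell$ is analytic and $T_\ell A_\ell=I$. The second relation in (7.2) gives $T_\ell z^\ell\equiv z^{\ell*}$, which completes the induction.

By (7.2), and by (7.1) for $\ell=1$, we have $T_\ell W_\ell A_{\ell-1}\equiv W_\ell^*$ for every $\ell$. If $I_i^\ell=\{j\}$, then $(T_\ell)_{ij}=\chi_j$, and row $i$ of this relation is the required estimate. ∎
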